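\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par}
\allowdisplaybreaks

\title{Private Counterfactual Retrieval with Subpolynomial Communication and Almost Linear Server Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private counterfactual retrieval (PCR), a user looks for the exact nearest neighbor of a secret feature vector among $M$ samples in $\{0,\ldots,R\}^d$, which are replicated on non-colluding servers. Privacy is information-theoretic. The existing PCR schemes download $\Omega(M)$ symbols and leak more than the requested index. Recent progress in private information retrieval (PIR) gives short messages, but makes the servers process all $(R+1)^d$ possible queries. In this work, we show that neither cost is necessary. With $\nu=d+R+\log M$, two servers suffice for exact PCR with perfect user privacy, $2^{O(\log^5\nu)}$ bits of communication, and server time $M\cdot2^{O(\log^5\nu)}$. These are $M^{o(1)}$ and $M^{1+o(1)}$ whenever $\log(dR)=o(\log^{1/5}M)$. First, we construct a scheme that counts the samples at a given distance from the user. It lowers the degree of a power of a linear function without ever expanding it. Second, we turn the counts into retrieval schemes that reveal only the index, and that allow private immutable features and private weights. One of them uses a single round, and the other has zero error and exactly the minimum database leakage. Finally, we extend the results to every distance computed by a constant-depth threshold network.
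\end{abstract}

\section{Introduction}
A counterfactual explanation tells a rejected applicant how little would have to change for a classifier to accept them \cite{wachter}. Meel, Nomeir, Dissanayake, Dutta and Ulukus \cite{pcr} asked how such an explanation can be obtained without disclosing anything about the applicant. In their private counterfactual retrieval (PCR) problem, non-colluding servers store $M$ accepted samples with $d$ features each. The user wants the index of the sample closest to their own feature vector. No server may learn anything about this vector, and the user should learn as little as possible about the samples.

Without privacy, the task is easy. The user sends a short message, a server makes one pass over the database, and only an index comes back. We ask whether these three properties survive under perfect privacy with two servers. We show that they do, up to a factor that is quasi-polynomial in $d$, in the feature range and in $\log M$.

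\paragraph{Related Works:}
The schemes of \cite{pcr} make one pass over the database. They return all $M$ distances, their consecutive differences, or masked versions of them, so the download is linear in $M$. Sublinear communication is known for approximate search with computational privacy \cite{preco}, and \cite{vithana} studies approximate search with information-theoretic privacy. Barkol and Ishai \cite{bi} obtain information-theoretic privacy, short messages and efficient servers for search problems expressed by constant-depth AND/OR circuits. They use polylogarithmically many servers, e.g., about $\frac12\log M$ for partial match. Moreover, such circuits cannot compare distances exactly, since they cannot compute majority.

A second route is to tabulate the answer for each of the $2^n$ possible $n$-bit inputs of the user and to apply private information retrieval (PIR) \cite{chor}. With two servers, this costs $2^{O(\sqrt{n\log n})}$ bits by \cite{dg}, and only $2^{O(\log^2n)}$ bits by the recent result of Ball, Podolskii and Prior \cite{bpp}. However, the servers then run in time exponential in $n$, and $n\geq d$ in PCR. The question of efficient evaluation is raised in \cite{bpp}. To our knowledge, no information-theoretic scheme for exact nearest neighbor search with a constant number of servers had both $M^{o(1)}$ communication and $M^{O(1)}$ server time, even for $d=\log^{10}M$.

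Reference \cite{bpp} is the closest work, and we take three ideas from it. The first is to give one server a masked input and the other server the masks, and to lower the degree in the masked input until the second server can send all remaining coefficients. The second is to use layers of pads, each hiding the earlier ones. The third is to use a polynomial that is flat at $0$ and $1$. Our Lemma~\ref{lem:narrow} is a variant of their reduction stage. Their reduction treats every monomial separately, and a distance test has exponentially many monomials. Our main new step, Lemma~\ref{lem:power}, keeps the high-degree part as a product of two powers of low-degree polynomials throughout. Only these low-degree polynomials are ever expanded.

\paragraph{Our Contributions:}
Let $\nu$ be the sum of the dimension, the feature range, the largest feature weight and $\lceil\log M\rceil$.
\begin{itemize}
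\item We give a two-server scheme that privately evaluates any sum of functions of the form $\phi(g(\xi))$, where $\xi$ is the user's input, $g$ is affine and $\phi$ is arbitrary. The communication does not depend on the number of summands, and the time per summand is quasi-polynomial (Theorem~\ref{thm:count}).
\item We obtain exact PCR, with private immutable features and weights, using $2^{O(\log^5\nu)}$ bits and server time $M\cdot2^{O(\log^5\nu)}$. One scheme has a single round and can fail only under ties, with probability at most $2^{-\nu}$ (Theorem~\ref{thm:one}). The other has $O(\log M)$ rounds, zero error, and the least database leakage that any scheme can have (Theorem~\ref{thm:zero}).
\item We extend these results to sums of constant-depth threshold circuits, and hence to distances computed by quantized neural networks of constant depth (Theorem~\ref{thm:depth}).
\end{itemize}

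Section~\ref{sec:form} states the problem. Section~\ref{sec:schemes} presents the schemes and their leakage, and Section~\ref{sec:learned} treats learned distances. Section~\ref{sec:conc} discusses the limitations. The lemmas are proved in the appendix.

\paragraph{Notations:}
We write $[n]=\{1,\ldots,n\}$ and $[m:n]=\{m,\ldots,n\}$. Logarithms are to base $2$, and $\mathbf 1[\cdot]$ is an indicator. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. For a sign vector $u$ and a set $T$ of coordinates, $u_T=\prod_{j\in T}u_j$. Thus $u_Tu_{T'}=u_{T\triangle T'}$, where $\triangle$ is the symmetric difference. A zeroth power always equals $1$.

\section{Problem Formulation}\label{sec:form}
We use the most general setting of \cite{pcr}, called I-PCR+ there. Two non-colluding servers store $\mathcal D=(y_1,\ldots,y_M)$, where $M\geq2$ and $y_i\in[0:R]^d$. The user holds $X=(x,\mathcal I,w)$, consisting of a feature vector $x\in[0:R]^d$, an immutable set $\mathcal I\subseteq[d]$ and weights $w\in[L_1]^d$. Sample $i$ is \emph{admissible} if $y_{ij}=x_j$ for all $j\in\mathcal I$, and its distance is
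\begin{align}
d_i(X)=\sum_{j=1}^d w_j(y_{ij}-x_j)^2.
\end{align}
Let $\Theta^*$ be the set of admissible indices of smallest distance. Put $\theta^*=\min\Theta^*$, with $\theta^*=0$ if $\Theta^*=\emptyset$. Plain PCR is the case $\mathcal I=\emptyset$, $L_1=1$. Throughout,
\begin{align}
\nu=d+R+L_1+\lceil\log M\rceil,\qquad \eta=\lceil\log(M+1)\rceil.
\end{align}

In each round, the user sends one query to each server and receives one answer from each. The servers share randomness $Z'$, which is independent of $(X,\mathcal D)$ and of the user's randomness. All parties follow the scheme, and can draw uniform elements of finite fields. Let $Q_j$ and $A_j$ collect the queries and answers of server $j$. The requirements are
\begin{align}
\text{[Decodability]}\qquad &H(\theta^*\mid Q_{[2]},A_{[2]},X)=0,\label{eq:dec}\\
\text{[User Privacy]}\qquad &I(X;Q_j,A_j,Z'\mid\mathcal D)=0,\quad j=1,2,\label{eq:priv}
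\end{align}
and the quantity to be minimized is
\begin{align}
\text{[Database Leakage]}\qquad I(\mathcal D;Q_{[2]},A_{[2]}\mid X).\label{eq:leak}
\end{align}
Server time includes all work on the database, so there is no free preprocessing. Table~\ref{tab} compares the schemes.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Scheme (two servers) & Communication & Server time & User learns\\ \hline
PCR schemes of \cite{pcr} & $\Theta(d+M)$ symbols & $O(Md)$ operations & $\geq M-1$ symbols\\ \hline
Table lookup with \cite{bpp} & $2^{O(\log^2\nu)}$ bits & $2^{\Omega(d)}$ & index only\\ \hline
Theorems~\ref{thm:one} and~\ref{thm:zero} & $2^{O(\log^5\nu)}$ bits & $M\cdot2^{O(\log^5\nu)}$ & index only\\ \hline
\end{tabular}
\caption{Exact retrieval with perfect user privacy.}\label{tab}
\end{table}

We need one definition and one standard result on private simultaneous messages (PSM).

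\begin{definition}[Ridge function]
A ridge function over $\mathbb F_p$ is a map $f(\xi)=\phi(g(\xi))$ on $\{0,1\}^n$, where $g$ is affine over $\mathbb F_p$ and $\phi:\mathbb F_p\to\mathbb F_p$ is arbitrary. It is specified by the coefficients of $g$ and the table of $\phi$.
\end{definition}

\begin{theorem}[PSM for branching programs \cite{fkn,ik}]\label{thm:psm}
Let $\Psi(b_1,b_2)$ have at most $m$ input bits and at most $m$ output bits, each output bit being computed by a given branching program of size at most $m$. Two parties who hold $b_1$ and $b_2$ and share randomness can send one message each, so that the pair of messages determines $\Psi(b_1,b_2)$ and its distribution depends only on $\Psi(b_1,b_2)$. The message lengths and all running times are $m^{O(1)}$.
\end{theorem}

\section{PCR Schemes}\label{sec:schemes}
We begin with a scheme for sums of ridge functions, which contains the main work. We then use it to count samples by distance, and derive the two retrieval schemes.

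\subsection{Private Counting}\label{sec:count}

\begin{theorem}\label{thm:count}
Let $p$ be an odd prime and $n\geq1$. There are an integer $W=O(\log^4p)$ and a randomized map from $\xi\in\{0,1\}^n$ to a pair $(Q_1,Q_2)$, where $Q_1$ includes a vector $u\in\{\pm1\}^n$, with the following properties. The distribution of each $Q_j$ does not depend on $\xi$. For every ridge function $f$ over $\mathbb F_p$, there are $\mathbb F_p$-valued functions $a_f$ and $h_{f,T}$ such that, always,
\begin{align}\label{eq:main}
f(\xi)=a_f(Q_1)+\sum_{T\subseteq[n],\,|T|\leq W}u_T\,h_{f,T}(Q_2).
\end{align}
The query lengths, the number of sets $T$, the time to generate the queries, and the time to compute $a_f(Q_1)$ or all $h_{f,T}(Q_2)$ deterministically from $f$ and the query, are $(np)^{O(\log^4p)}$.
\end{theorem}

The queries and the signs $u_T$ do not depend on $f$. Hence each server can add up its values over any number of ridge functions, and \eqref{eq:main} holds for the sum.

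\paragraph{Parameters:}
Let $\lambda=\lceil\log p\rceil$ and $J=7\lambda^2$. The scheme has two integer parameters $k$ and $\Lambda$, which we fix at the end. Put $K=8k$ and $B=(np)^K$. Choose distinct non-zero points $\alpha_r\in\mathbb F_{p^k}$ indexed by $r\in\{\pm1\}^k$. Choose also sets $C_1,\ldots,C_k\subseteq[K]$ such that
\begin{align}\label{eq:code}
C_Y=\mathop{\triangle}_{i\in Y}C_i\quad\text{satisfies}\quad|C_Y|\geq K/4\quad\text{for all }\emptyset\neq Y\subseteq[k].
\end{align}
They can be found greedily in time $2^{O(k)}$, because each step excludes at most $2^k\sum_{j<2k}\binom{8k}{j}\leq2^{7.5k}$ of the $2^{8k}$ candidates. For a $K$-element set $S\subseteq[n]$, let $C_i^S$ and $C_Y^S$ be the images of these sets under the increasing bijection $[K]\to S$, and define
\begin{align}
r_S(u)=\big(u_{C_1^S},\ldots,u_{C_k^S}\big)\in\{\pm1\}^k.
\end{align}

\paragraph{Queries:}
The user draws a uniform $Z_0\in\{\pm1\}^n\subseteq\mathbb F_p^n$ and sets $u_j=(-1)^{\xi_j}Z_{0,j}$. For $\ell=1,\ldots,\Lambda$ and every $K$-element set $S\subseteq[n]$, the user draws a fresh uniform vector $\beta_{\ell,S}$ over $\mathbb F_{p^k}$, of the same length as $Z_{\ell-1}$, and computes
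\begin{align}\label{eq:share}
v_{\ell,S}=Z_{\ell-1}+\alpha_{r_S(u)}\,\beta_{\ell,S}.
\end{align}
The vector $Z_\ell$ consists of $Z_{\ell-1}$ followed by the $\mathbb F_p$-coordinates of all $\beta_{\ell,S}$. Thus \eqref{eq:share} is one Shamir share \cite{shamir} of all earlier pads, and $u$ decides which share it is. The queries are
\begin{align}
Q_1=\big(u,(v_{\ell,S})_{\ell,S}\big),\qquad Q_2=Z_\Lambda.
\end{align}
The query $Q_2$ does not involve $\xi$. For every $\xi$, the vector $u$ is uniform. Given $\xi$ and $Z_{\ell-1}$, which determine $u$ and all earlier shares, the shares $v_{\ell,S}$ are independent and uniform, because $\alpha_r\neq0$. Hence $Q_1$ is uniform as well.

\paragraph{Forms:}
A \emph{form} of \emph{level} $\ell$ is an expression
\begin{align}
F=\sum_{T\subseteq[n]}u_T\,h_T(Z_\ell),
\end{align}
where the $h_T$ are polynomials over $\mathbb F_p$, listed as the outputs of an arithmetic circuit. Its \emph{width} is the largest $|T|$ that occurs, and its \emph{degree} is the largest total degree of an $h_T$. Its \emph{size} is the number of gates and outputs. A form is \emph{narrow} if its width is less than $K$. A form of level $\ell$ is also a form of every higher level.

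We call a quantity \emph{visible} if it is a function of $Q_1$. All identities below hold pointwise, for every value of $u$ and of the pads. Server~2 can evaluate the coefficients of any form. So \eqref{eq:main} asks us to write $f(\xi)$ as a visible quantity plus a form of small width. The first lemma does this for forms that are small enough to be listed.

\begin{lemma}\label{lem:narrow}
Let $b\geq2$ be an integer. Let $F$ be a form of level $\ell\leq\Lambda-4(b-1)$, width less than $bK$, degree at most $D<2^k$ and size $\sigma$. Then $F=P+G$, where $P$ is visible and $G$ is a narrow form of level $\ell+4(b-1)$, degree at most $D$ and size at most $\sigma B^{O(b^2)}$. Constructing $G$, and evaluating $P$ from $Q_1$, take time polynomial in this size bound.
\end{lemma}

The second lemma handles high powers, which may have exponentially many monomials.

\begin{lemma}\label{lem:power}
Let $h$ be a form of width $0$ and $G$ a narrow form, both of level $\ell\leq\Lambda-4J$, degree at most $D$ and size at most $\sigma$, where $D\geq1$ and $2^JD<2^k$. For every $0\leq c<p$, we have $hG^c=V+F$, where $V$ is visible and $F$ is a form of level $\ell+4J$, width less than $JK$, degree at most $2^JD$ and size at most $\sigma B^{O(J)}$. Constructing $F$, and evaluating $V$ from $Q_1$, take time polynomial in this size bound.
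\end{lemma}

The implied constants are absolute. Lemma~\ref{lem:narrow} is proved in Appendix~\ref{app:narrow}. We describe the construction for Lemma~\ref{lem:power} here and verify its bounds in Appendix~\ref{app:power}. It works with \emph{terms}
\begin{align}\label{eq:term}
u_T\,h\,P^aG^c,\qquad a+c<p,
\end{align}
where $h$ has width $0$, $P$ is a visible form of width less than $2K$, and $G$ is narrow. We start with $T=\emptyset$, $P=0$ and $a=0$. Two rules are applied until $a=c=0$ in every term.

\paragraph{Squaring Rule ($c\geq1$):}
Write $c=2m+\epsilon$ with $\epsilon\in\{0,1\}$. Lemma~\ref{lem:narrow} with $b=2$ gives $G^2=P'+G'$. Here $G'$ is narrow, and $P'=G^2-G'$ is a visible form of width less than $2K$. Therefore,
\begin{align}\label{eq:square}
P^aG^c=G^\epsilon\sum_{j=0}^m\binom mjP^a(P')^{m-j}(G')^j.
\end{align}
There are now two visible factors, and we merge them. Let $a'=a+m-j<p$. The coefficient of $z^{m-j}$ in $(P+zP')^{a'}$ is $\binom{a'}{a}P^a(P')^{m-j}$, and $\binom{a'}a\neq0$ in $\mathbb F_p$. Interpolation at $z=0,\ldots,a'$ gives constants $\gamma_z\in\mathbb F_p$ with
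\begin{align}\label{eq:merge}
P^a(P')^{m-j}=\sum_{z=0}^{a'}\gamma_z\,(P+zP')^{a'}.
\end{align}
Each $P+zP'$ is again a visible form of width less than $2K$. Finally, we expand $u_ThG^\epsilon$ into monomials in $u$. The term \eqref{eq:term} has become a sum of terms with exponents
\begin{align}\label{eq:expA}
(a+\lfloor c/2\rfloor-j,\ j),\qquad0\leq j\leq\lfloor c/2\rfloor.
\end{align}

\paragraph{Majority Rule ($c=0$, $a\geq1$):}
We have $h=\sum_{z\in\mathbb F_p}z\,\iota_z$, where $\iota_z=1-(h-z)^{p-1}$ takes values in $\{0,1\}$. It suffices to treat $\iota P^a$ for one such indicator $\iota$. Lemma~\ref{lem:narrow} with $b=2$ gives
\begin{align}\label{eq:est}
\iota P=E+G',\qquad E\text{ visible},\quad G'\text{ narrow}.
\end{align}
Since $P$ and $E$ are visible, so is
\begin{align}
\Phi=\sum_{i>a/2}\binom aiE^i(P-E)^{a-i}.
\end{align}
If $\iota=0$, then $E=-G'$. If $\iota=1$, then $P-E=G'$. By the binomial theorem,
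\begin{align}
\iota P^a-\Phi=\begin{cases}
-\sum_{i>a/2}\binom ai(-G')^i(P+G')^{a-i},&\iota=0,\\[3pt]
\sum_{i\leq a/2}\binom ai(P-G')^i(G')^{a-i},&\iota=1.
\end{cases}
\end{align}
Both expressions are homogeneous of degree $a$ in $(P,G')$, and $G'$ has exponent at least $a/2$ in each of their monomials. Hence there are constants $\gamma'_j,\gamma''_j\in\mathbb F_p$ with
\begin{align}\label{eq:maj}
\iota P^a=\Phi+\sum_{a/2\leq j\leq a}\big(\gamma'_j(1-\iota)+\gamma''_j\iota\big)P^{a-j}(G')^j.
\end{align}
The term \eqref{eq:term} has become a visible quantity plus a sum of terms with exponents
\begin{align}\label{eq:expB}
(a-j,\ j),\qquad a/2\leq j\leq a.
\end{align}
So the majority rule moves at least half of the exponent onto a narrow form, and the squaring rule then halves that part. Because of \eqref{eq:merge}, the number of distinct factors never grows.

\paragraph{Illustrative Example:}
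For $a=3$, identity \eqref{eq:maj} reads
\begin{align}
\iota P^3=(3E^2P-2E^3)+3(2\iota-1)P(G')^2-2(G')^3.
\end{align}
Server~1 computes the first bracket. The other two terms have exponents $(1,2)$ and $(0,3)$, and one use of the squaring rule brings their total exponents down to $2$ and $1$.

\paragraph{Answers:}
Let $f=\phi\circ g$, and write $\phi(z)=\sum_{c<p}\phi_cz^c$ by interpolation. Since $\xi_j=(1-u_jZ_{0,j})/2$, the value $g(\xi)$ is a narrow form of level $0$, degree at most $1$ and size $O(n)$. Fix $k=J+1$ and $\Lambda=4J$, and apply Lemma~\ref{lem:power} to every $\phi_c\,g(\xi)^c$. The visible parts add up to $a_f(Q_1)$. The forms add up to a form of width less than $W=JK=O(\lambda^4)$, whose coefficients are the $h_{f,T}(Q_2)$. This is \eqref{eq:main}. The construction is deterministic and depends only on $f$, so each server can carry it out alone.

\paragraph{Communication Cost:}
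The length of $Z_\Lambda$ is at most $n(1+kn^K)^\Lambda$. Hence the queries have $B^{O(\Lambda)}$ bits, and are generated in time $B^{O(\Lambda)}$. There are at most $(n+1)^W\leq B^J$ sets $T$.

\paragraph{Computation Complexity:}
By Lemma~\ref{lem:power}, each server spends time $B^{O(J)}$ on $f$. Since $B^{O(J)}=(np)^{O(\lambda^4)}$, the proof of Theorem~\ref{thm:count} is complete.

\subsection{One-Round PCR}\label{sec:one}

\begin{theorem}\label{thm:one}
There is a one-round scheme with two servers and perfect user privacy, whose communication and user time are $2^{O(\log^5\nu)}$ and whose server time is $M\cdot2^{O(\log^5\nu)}$. If $|\Theta^*|\leq1$, the user always obtains $\theta^*$. Otherwise, the user obtains a failure flag with probability at most $2^{-\nu}$ and, conditioned on no failure, a uniform element of $\Theta^*$. Given $X$ and this output, the queries and answers are independent of $\mathcal D$.
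\end{theorem}

\paragraph{Scores:}
Let $\Delta=L_1R^2d$, which bounds every distance. As in the single-phase scheme of \cite{pcr}, we enforce immutability by a penalty. For $j\in[d]$ and $z\in[0:R]$, the user sets
\begin{align}
\kappa_j(z)=\begin{cases}\Delta+1,&j\in\mathcal I\text{ and }z\neq x_j,\\ w_j(z-x_j)^2,&\text{otherwise.}\end{cases}
\end{align}
Let $\xi$ list the binary digits of these numbers, so that $n=\nu^{O(1)}$. The \emph{score} $s_i=\sum_j\kappa_j(y_{ij})$ is a linear function of $\xi$ whose coefficients depend only on $y_i$. It equals $d_i(X)$ if sample $i$ is admissible, and lies in $[\Delta+1:d(\Delta+1)]$ otherwise.

Let $\mathcal P$ be the set of the $\eta$ smallest primes above $(d+\eta)(\Delta+1)$. They are odd, their product exceeds $M$, and they are $\nu^{O(1)}$ by Chebyshev's estimate. For $p\in\mathcal P$ and $\tau\in[0:\Delta]$, we have $s_i=\tau$ if and only if $s_i\equiv\tau\pmod p$. Hence, for any $U\subseteq[M]$, the count
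\begin{align}\label{eq:N}
N_\tau(U)=\sum_{i\in U}\mathbf 1[s_i=\tau]
\end{align}
is, modulo $p$, a sum of ridge functions. Its residues modulo the primes in $\mathcal P$ determine it.

The user sends independent queries from Theorem~\ref{thm:count}, one pair for each $p\in\mathcal P$. For a count \eqref{eq:N} and each $p$, server~1 forms the sum of its values $a_f$, and server~2 forms the sum of its vectors $(h_{f,T})_T$. We call these sums, together with the vectors $u$ held by server~1, the \emph{summaries} of the count. By \eqref{eq:main}, they determine the count. They are not sent to the user.

\paragraph{Answers:}
Ties are broken by random isolation, in the manner of \cite{vv}. For each $j\in[0:\eta]$, the servers use $Z'$ to draw $4\nu$ sets, each containing every index independently with probability $2^{-j}$. For each set $U$ in this list and each $m\in[\eta]$, let $U^{(m)}$ consist of the indices in $U$ whose $m$th binary digit is $1$. The servers compute the summaries of $N_\tau([M])$, $N_\tau(U)$ and $N_\tau(U^{(m)})$ for all $\tau$, $U$ and $m$. Let $\Psi$ be the following function of the summaries.
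\begin{enumerate}
\item Find the least $\tau\leq\Delta$ with $N_\tau([M])\neq0$. If there is none, output $0$.
\item Find the first $U$ in the list with $N_\tau(U)=1$. If there is none, output the failure flag.
\item Output the integer whose binary digits are $N_\tau(U^{(1)}),\ldots,N_\tau(U^{(\eta)})$.
\end{enumerate}
The servers send the PSM messages for $\Psi$ from Theorem~\ref{thm:psm}, using fresh shared randomness. This way of protecting a database goes back to \cite{gikm}.

\paragraph{Decodability:}
Step 1 outputs $0$ exactly when $\Theta^*=\emptyset$. Otherwise it finds the smallest admissible distance, and $N_\tau(U)=|U\cap\Theta^*|$. Step 3 then outputs the only element of $U\cap\Theta^*$. The list contains $[M]$, so there is no failure if $|\Theta^*|=1$. If $|\Theta^*|=m\geq2$, take $j$ with $m\leq2^j<2m$. A set of density $2^{-j}$ meets $\Theta^*$ exactly once with probability
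\begin{align}
m2^{-j}(1-2^{-j})^{m-1}\geq\tfrac12(1-1/m)^{m-1}\geq\tfrac1{2e}.
\end{align}
So the failure probability is at most $(1-\frac1{2e})^{4\nu}\leq2^{-\nu}$. The distribution of the list is invariant under permutations of $[M]$, so all elements of $\Theta^*$ are equally likely.

\paragraph{User Privacy:}
The query to one server has the same distribution for every $X$, so it is independent of $(X,\mathcal D,Z')$. The answer is a function of the query, $\mathcal D$ and $Z'$. This gives \eqref{eq:priv}. The claim about the user's view is proved in Section~\ref{sec:leak}.

\paragraph{Communication Cost:}
There are $\nu^{O(1)}$ counts, and $n,p=\nu^{O(1)}$. Hence the queries and the summaries have $2^{O(\log^5\nu)}$ bits. A count equals $0$ or $1$ if and only if all of its residues equal that value. Therefore, $\Psi$ can be computed by evaluating one sum \eqref{eq:main} at a time, storing only a set $T$, a constant number of pointers and a constant number of residues. This takes $O(\log^5\nu)$ bits of memory. So each output bit has a branching program of size $2^{O(\log^5\nu)}$, and Theorem~\ref{thm:psm} bounds the download by $2^{O(\log^5\nu)}$.

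\paragraph{Computation Complexity:}
Each sample contributes to $\nu^{O(1)}$ summaries, at a cost of $2^{O(\log^5\nu)}$ each. Query generation and the PSM step take time $2^{O(\log^5\nu)}$.

\subsection{Zero-Error PCR}\label{sec:zero}

\begin{theorem}\label{thm:zero}
There is a scheme with two servers, $\eta$ rounds and perfect user privacy, in which the user always obtains $\theta^*$. Its communication and user time are $2^{O(\log^5\nu)}$, and its server time is $M\cdot2^{O(\log^5\nu)}$. For every distribution of $(X,\mathcal D)$, its database leakage is $H(\theta^*\mid X)$, which is the minimum over all schemes satisfying \eqref{eq:dec}.
\end{theorem}

The user learns the $\eta$ binary digits of $\theta^*$, starting with the most significant one. In round $m$, let $\omega$ be the $m-1$ digits found so far, followed by $0$. The user sends fresh queries for the input $(\xi,\omega)$. Let $\delta_i(\omega)$ be the Hamming distance between $\omega$ and the first $m$ digits of $i$, and put
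\begin{align}
s_i'=s_i+(\Delta+1)\,\delta_i(\omega).
\end{align}
This is affine in $(\xi,\omega)$ and is smaller than every prime in $\mathcal P$. The servers compute the summaries of $N_\tau([M])$ and of $N'_\tau=\sum_i\mathbf 1[s_i'=\tau]$ for all $\tau\in[0:\Delta]$. They then send fresh PSM messages for the following bit. If all $N_\tau([M])$ vanish, the bit is $0$. Otherwise it is $\mathbf 1[N'_\tau=0]$, for the least $\tau$ with $N_\tau([M])\neq0$.

For this $\tau$, the number $N'_\tau$ counts the elements of $\Theta^*$ that begin with $\omega$. By induction on $m$, the bit is the $m$th digit of $\min\Theta^*$. If $\Theta^*=\emptyset$, all bits are $0$, as required.

Given $(X,\mathcal D,Z')$ and all earlier rounds, the next query to a server has a fixed distribution. So the whole sequence of its queries is independent of $(X,\mathcal D,Z')$, and \eqref{eq:priv} follows as before. Each of the $\eta\leq\nu$ rounds obeys the cost bounds of Section~\ref{sec:one}.

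\subsection{Database Leakage}\label{sec:leak}
Any scheme satisfying \eqref{eq:dec} has
\begin{align}\label{eq:lower}
I(\mathcal D;Q_{[2]},A_{[2]}\mid X)\geq I(\mathcal D;\theta^*\mid X)=H(\theta^*\mid X),
\end{align}
where the equality holds because $(X,\mathcal D)$ determines $\theta^*$.

In the zero-error scheme, the queries of a round are generated from $X$ and earlier digits of $\theta^*$. By Theorem~\ref{thm:psm}, whatever the summaries are, the distribution of the answers depends only on the next digit. Hence the user's entire view can be sampled from $(X,\theta^*)$. The data-processing inequality gives equality in \eqref{eq:lower}, which completes the proof of Theorem~\ref{thm:zero}.

In the one-round scheme, the output $\hat\theta$ is a function of $X$, $\mathcal D$ and the random sets, and does not depend on the user's randomness. The same argument shows that the view can be sampled from $(X,\hat\theta)$, which completes the proof of Theorem~\ref{thm:one}. The leakage is $I(\mathcal D;\hat\theta\mid X)\leq\log(M+2)$, and it equals $H(\theta^*\mid X)$ when ties do not occur.

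\begin{remark}
One-round communication $\nu^{O(1)}$ would settle an open problem of \cite{bpp}, even with unbounded server time. Given bits $b_z$ for $z\in\{0,1\}^{d-1}$, store the samples $(z,b_z)$. The query $x=(z,1)$ with $\mathcal I=[d]$ reveals $b_z$. We would thus obtain two-server PIR with polylogarithmic communication.
\end{remark}

\section{Incorporating Learned Distances}\label{sec:learned}
The cost of moving from $x$ to $y_i$ need not be a sum over the features. It may, for instance, be measured in a learned representation. To model this, we use \emph{quantized networks} with parameter $\nu$, where now $\nu$ is any integer with $\nu\geq\eta$. Such a network is acyclic, and has at most $\nu$ input bits and nodes in total. Each node takes a linear combination of input bits and earlier nodes, with integer weights in $[-\nu:\nu]$, and applies an arbitrary tabulated function with values in $[0:\nu]$. This includes circuits of majority gates.

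The user holds a bit string $\xi$. For each sample, the servers hold a network that computes its score $s_i$ from $\xi$, where the value $\nu$ means that the sample is not admissible. The set $\Theta^*$ and the index $\theta^*$ are defined from the scores as before. A \emph{ridge circuit} over $\mathbb F_p$ is a circuit in which each gate applies an arbitrary function $\mathbb F_p\to\mathbb F_p$ to an affine combination of input bits and earlier gates.

\begin{theorem}\label{thm:depth}
Fix a depth $t$.
\begin{enumerate}
\item Theorem~\ref{thm:count} holds for all $f$ given by ridge circuits of depth at most $t$ with at most $n$ gates, with $W=(\log p)^{O(1)}$ and with all costs $2^{(\log np)^{O(1)}}$.
\item Theorems~\ref{thm:one} and~\ref{thm:zero} hold for scores given by quantized networks of depth at most $t$, with $2^{(\log\nu)^{O(1)}}$ in place of $2^{O(\log^5\nu)}$.
\end{enumerate}
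The exponents depend only on $t$.
\end{theorem}

We keep the queries of Section~\ref{sec:count} and enlarge $k$ and $\Lambda$. The derivation of \eqref{eq:maj} used only that $P$ is visible and that \eqref{eq:est} is available. We can therefore take \eqref{eq:est} from the previous layer of the circuit instead of from Lemma~\ref{lem:narrow}. This leads to the following lemma, proved in Appendix~\ref{app:depth}.

\begin{lemma}\label{lem:depth}
For each fixed $t\geq0$, there is an integer $J_t=\lambda^{O(1)}$, independent of $n$, $k$ and $\Lambda$, with the following property. Let $f$ be an affine combination of the inputs and gates of a ridge circuit of depth at most $t$ with at most $n$ gates. Let $h$ be a form of width $0$, level $\ell\leq\Lambda-J_t$, degree at most $D$ and size $\sigma$, where $D\geq1$ and $2^{J_t}D<2^k$. Then $hf(\xi)=V+G$, where $V$ is visible and $G$ is a narrow form of level $\ell+J_t$, degree at most $2^{J_t}D$ and size at most $\sigma B^{J_t}$. Constructing $G$, and evaluating $V$ from $Q_1$, take time polynomial in this size bound.
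\end{lemma}

Part 1 of Theorem~\ref{thm:depth} follows with $h=1$, $k=J_t+1$, $\Lambda=J_t$ and $W=K$. All costs are $B^{O(J_t)}=(np)^{O(J_t^2)}$.

For part 2, take $\Delta=\nu-1$, and let $\mathcal P$ consist of the $\eta$ smallest primes above $2\nu^3$. Every linear combination in a network lies in $[-\nu^3:\nu^3]$, and $0\leq s_i'\leq\nu+\nu\eta\leq2\nu^3$. So all these integers are determined by their residues. Hence $\mathbf 1[s_i=\tau]$ and $\mathbf 1[s_i'=\tau]$ have ridge circuits of depth at most $t+1$ with at most $\nu+1$ gates. We pad the user's input to $n=2\nu$ bits. Sections~\ref{sec:one}--\ref{sec:leak} then apply with part 1 in place of Theorem~\ref{thm:count}.

\begin{remark}
With a third server, the reconstruction in \eqref{eq:main} becomes a plain sum. The user gives $Q_2$ to servers 2 and 3, together with one additive share each of the vector $(u_T)_{|T|\leq W}$. Each of the two returns the inner product of its share with $(h_{f,T})_T$, and server~1 returns $a_f$. This is a three-server additive homomorphic secret sharing scheme for the input of a single user. It evaluates constant-depth majority circuits of polynomial size, is perfectly private against each server, and has quasi-polynomial share size and evaluation time.
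\end{remark}

\section{Conclusion}\label{sec:conc}
We showed that two servers can answer exact nearest neighbor queries with perfect user privacy and minimum database leakage. The communication is $M^{o(1)}$ and the server time is $M^{1+o(1)}$ whenever $\log(dRL_1)=o(\log^{1/5}M)$. The same method covers distances given by constant-depth networks.

The results are asymptotic. The constants are large, and the schemes of \cite{pcr} remain preferable at practical sizes, as well as when $d$ is a fixed power of $M$. Our exponent $5$ is larger than the exponent $2$ that \cite{bpp} attains with exponential server time. We also assumed that all parties follow the scheme. Whether the overhead can be made polynomial in $d$ remains open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:narrow}}\label{app:narrow}
\begin{Proof}
We describe one pass, which raises the level from $\ell$ to $\ell+1$. Fix an $\mathbb F_p$-linear map $\pi:\mathbb F_{p^k}\to\mathbb F_p$ with $\pi(1)=1$. Let $\mu_r$ be the Lagrange coefficients for which $\sum_r\mu_r\psi(\alpha_r)=\psi(0)$ for all univariate polynomials $\psi$ of degree less than $2^k$.

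Consider a summand $u_Th_T(Z_\ell)$ of $F$ with $|T|\geq K$, and let $S$ consist of the first $K$ elements of $T$. For $r\in\{\pm1\}^k$, define
\begin{align}\label{eq:g}
g_{T,r}(Z_{\ell+1})=\pi\big(\mu_r\,h_T(Z_\ell+\alpha_r\beta_{\ell+1,S})\big).
\end{align}
The argument of $h_T$ is linear in the coordinates of $Z_{\ell+1}$. So $g_{T,r}$ is a polynomial over $\mathbb F_p$ of degree at most $D$. Simulating $\mathbb F_{p^k}$ in a basis gives a circuit of size $O(k^3\sigma)$ for it. Since $D<2^k$, interpolation gives
\begin{align}\label{eq:interp}
\sum_rg_{T,r}(Z_{\ell+1})=h_T(Z_\ell).
\end{align}
For $r=r_S(u)$, the argument of $h_T$ in \eqref{eq:g} is the share $v_{\ell+1,S}$. Hence
\begin{align}
P_T=2^k\,u_T\,g_{T,r_S(u)}(Z_{\ell+1})
\end{align}
is visible. Next, observe that
\begin{align}
2^k\,\mathbf 1[r_S(u)=r]=\prod_{i=1}^k\big(1+r_iu_{C_i^S}\big)=\sum_{Y\subseteq[k]}r_Y\,u_{C_Y^S}.
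\end{align}
We multiply by $u_Tg_{T,r}$ and sum over $r$. Using $C_Y^S\subseteq T$, and \eqref{eq:interp} for $Y=\emptyset$, we obtain
\begin{align}\label{eq:pass}
u_Th_T(Z_\ell)=P_T-\sum_{Y\neq\emptyset}u_{T\setminus C_Y^S}\sum_rr_Y\,g_{T,r}(Z_{\ell+1}).
\end{align}
By \eqref{eq:code}, every set $T\setminus C_Y^S$ here has at most $|T|-K/4$ elements.

A pass substitutes \eqref{eq:pass} for all summands with $|T|\geq K$ and sets the $P_T$ aside. It does not increase the degree, and it turns a width $m$ into a width of at most $\max\{K-1,\,m-K/4\}$. The initial width is at most $bK-1$, so the form is narrow after $4(b-1)$ passes. A pass treats at most $(n+1)^{bK}\leq B^b$ sets $T$, with $2^k$ circuits \eqref{eq:g} and $O(4^k)$ further gates for each. So it multiplies the size by $B^{O(b)}$. The quantity $P$ is the sum of all the $P_T$, and each of them needs one evaluation of a circuit at a share. This gives the size and time bounds.
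\end{Proof}

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}
\begin{Proof}
The rules generate a tree of terms with root $hG^c$. Each term carries its own circuit for its current $h$, $P$ and $G$. By \eqref{eq:expA} and \eqref{eq:expB}, the total exponent $a+c$ never increases, so it stays below $p$.

\emph{Depth.} A squaring step replaces $c$ by at most $\lfloor c/2\rfloor$. As $c<2^\lambda$, there are at most $\lambda$ consecutive squaring steps on any path. A majority step at $(a,0)$ leads to $(a-j,j)$ with $j\geq a/2>0$. It is therefore followed by a squaring step, after which the total exponent is
\begin{align}
a-j+\lfloor j/2\rfloor\leq a-j/2\leq3a/4.
\end{align}
Unless the root is a leaf, the first step is a squaring step, and it leaves a total exponent below $2^{\lambda-1}$. Hence the $m$th majority step on a path has $1\leq a\leq(3/4)^{m-1}2^{\lambda-1}$, which forces $m\leq3\lambda$. A path thus has at most $\lambda(3\lambda+1)\leq4\lambda^2$ squaring steps, and at most $J=7\lambda^2$ steps in total.

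\emph{Level and degree.} Each step uses Lemma~\ref{lem:narrow} with $b=2$, and raises the level by $4$. Let $D'\geq1$ bound the degrees of $h$, $P$ and $G$ in a term. A squaring step forms $G^2$ and $hG^\epsilon$, of degree at most $2D'$. A majority step forms $\iota$ and $\iota P$, of degree at most $pD'$. Neither Lemma~\ref{lem:narrow} nor a linear combination increases the degree, and the powers $P^a$ and $G^c$ are never expanded. So every form in the tree has degree at most
\begin{align}
2^{4\lambda^2}p^{3\lambda}D\leq2^JD<2^k
\end{align}
and level at most $\ell+4J\leq\Lambda$. This justifies every use of Lemma~\ref{lem:narrow}. Different branches use the same shares, which is harmless because all identities hold pointwise.

\emph{Width.} The set $T$ changes only when $u_ThG^\epsilon$ is expanded, and it then gains fewer than $K$ elements. So $|T|<JK$ at every leaf. A leaf has $a=c=0$ and equals $u_Th$. We let $F$ be the sum of the leaves, and $V$ the sum of the visible quantities produced by the majority steps. Then $hG^c=V+F$ holds for the root.

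\emph{Size and time.} A step has at most $p^2(n+1)^K=B^{O(1)}$ children. Apart from Lemma~\ref{lem:narrow}, it only adds and multiplies forms with $B^{O(1)}$ coefficients. So the circuit of a child is larger than that of its parent by a factor $B^{O(1)}$. The tree therefore has $B^{O(J)}$ nodes, each with a circuit of size $\sigma B^{O(J)}$, and this bounds the size of $F$. To evaluate $V$, server~1 traverses the tree and keeps the value of the current $P$. It gets the values of $P'$ and $E$ from Lemma~\ref{lem:narrow}, and then computes $P+zP'$ and $\Phi$ with $p^{O(1)}$ field operations. The constants in \eqref{eq:merge} and \eqref{eq:maj} are also computed in time $p^{O(1)}$.
\end{Proof}

\subsection{Proof of Lemma~\ref{lem:depth}}\label{app:depth}
\begin{Proof}
Say that a rewriting step has \emph{cost} $m$ if it raises the level by at most $m$, multiplies the degree bound by at most $2^m$, and multiplies both the number of terms and the size of a term by at most $B^m$. Costs add along a sequence of steps. Lemma~\ref{lem:narrow} has cost $O(b^2)$. Lemma~\ref{lem:power}, followed by splitting its output into monomials, has cost $O(J)$. These bounds do not depend on $n$, $k$ or $\Lambda$.

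We use induction on $t$. For $t=0$, the function $f$ is affine in $\xi$. So $hf(\xi)$ is already a narrow form, and $J_0=O(1)$.

Let $t\geq1$. After interpolating the gate functions, $f$ is a linear combination of at most $np+1$ powers $g^m$. Here $m<p$, and each $g$ is an affine combination of inputs and of gates of depth at most $t-1$. Fix one such power. The induction hypothesis with multiplier $1$ gives $g(\xi)=P+G_0$, where $P$ is visible and $G_0$ is narrow. By the binomial theorem, $hg(\xi)^m$ is a sum of expressions
\begin{align}\label{eq:term2}
u_T\,h'\,P^aG^c,\qquad a,c<p,
\end{align}
where $h'$ has width $0$ and $G$ is narrow. Initially $T=\emptyset$ and $G=G_0$. The cost so far is $J_{t-1}+O(1)$. From here on $P$ is fixed, and we alternate two operations.
\begin{enumerate}
\item Apply Lemma~\ref{lem:power} to $h'G^c$. Since $u_TP^a$ is visible, \eqref{eq:term2} becomes a visible quantity plus expressions $u_{T'}h''P^a$ with $|T'|<|T|+JK$. If $a=0$, stop.
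\item Split $h''$ into indicators $\iota$, as in the majority rule. The induction hypothesis gives $\iota\,g(\xi)=E+G_1$, with $E$ visible and $G_1$ narrow. Thus $\iota P=E+G'$, where $G'=G_1-\iota G_0$ is narrow. This is \eqref{eq:est}, so \eqref{eq:maj} applies. It yields a visible quantity plus expressions \eqref{eq:term2} in which the exponent of $P$ is at most $\lfloor a/2\rfloor$.
\end{enumerate}
The first operation has cost $O(J)$, and the second has cost $J_{t-1}+O(\lambda)$. As $a<2^\lambda$, any path has at most $\lambda$ operations of the second kind and $\lambda+1$ of the first.

We add up the final expressions $u_{T'}h''$ over all paths and all powers $g^m$. The size of the sum is at most a constant times the number of expressions times their largest size, so this at most doubles the cost, up to an additive constant. The sum is a form of width less than $(\lambda+1)JK$. Lemma~\ref{lem:narrow} with $b=(\lambda+1)J$ makes it narrow. The total cost is at most
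\begin{align}
J_t=O\big(\lambda J_{t-1}+\lambda^2J^2\big)=\lambda^{O(1)}.
\end{align}
Every intermediate degree bound is at most $2^{J_t}D<2^k$, and every level is at most $\ell+J_t\leq\Lambda$. This justifies each use of the two lemmas and of the induction hypothesis. There are $B^{O(J_t)}$ such uses, each taking time polynomial in $\sigma B^{J_t}$, which gives the time bound for fixed $t$.
\end{Proof}

\end{document}
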